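# From first-order to finite-radius martingale model risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model risk sensitivities describe a Wasserstein ball of vanishing radius. We determine what they guarantee at a positive radius when they are evaluated at martingale models only. Consider $d$ assets, $N\ge2$ dates, $1<p<\infty$, and smooth criteria whose hedged $p$-Wasserstein sensitivity is at most one at every martingale law. The largest possible variation of such a criterion between two martingale laws is the length $\mathbb D_p$ of the shortest curve of martingale laws joining them. We prove that $\mathbb D_p\le C\,\mathbb W_{p^2}$, and that $\mathbb D_p\le C\,\mathbb W_p^{\alpha}$ under a bound on $p$-th moments, where
$$\alpha=1-\frac{(p-1)(N-1)}{p\,(N+p-2)}.$$
Both $p^2$ and $\alpha$ are optimal. We also treat semi-static hedging at all dates, for marginals with smooth, bounded and uniformly increasing Stein kernels. The corresponding distance is at most $C\,\mathbb W_q$ for every $q>p^2$. For one asset, this fails for every $q<p^2$.

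**MSC2020.** 49Q22, 60G42, 91G20.

**Keywords.** Distributionally robust optimization, martingale laws, intrinsic Wasserstein distance, semi-static hedging.

## 1. Introduction

A pricing model is a law $\mu$ for the prices $(X_1,\dots,X_N)$ of $d$ assets, and a price or risk figure is a function $g(\mu)$ of that law. To assess model risk, one wants to bound $g(\nu)-g(\mu)$ over the arbitrage-free models $\nu$ within a given distance $r$ of $\mu$.

**Model risk through first-order sensitivities.** Bartl, Drapeau, Obłój & Wiesel [4] computed the derivative at $r=0$ of the worst case over a $p$-Wasserstein ball. Adapted and causal versions are due to Bartl & Wiesel [5] and Jiang & Obłój [13]. Sauldubois & Touzi [18] argued that competing models need not be causally related to $\mu$, and imposed the martingale constraint on the standard ball. For two dates, and under regularity conditions, they found the derivative
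$$S(g,\mu)=\inf_{\mathfrak h}\big\|\nabla\big(\delta_mg(\mu,\cdot)+\mathfrak h\big)\big\|_{L^{p'}(\mu)},\qquad \frac1p+\frac1{p'}=1,$$
where $\mathfrak h$ ranges over trading gains. Sauldubois then treated two prescribed marginals for the adapted ball [16], as well as higher-order expansions [17].

**Model risk at a positive radius.** Such expansions concern the limit $r\to0$. To obtain a bound at a given radius, one integrates the sensitivity along a curve of models. Without constraints, displacement interpolation does this at no loss. The same is true for the adapted distance, since interpolation along a bicausal coupling preserves martingales; see Bartl, Beiglböck & Pammer [3].

In the setting of [18], displacement interpolation leaves the martingale class. Along it, the hedges no longer have zero expectation and the formula for $S$ loses its meaning. This raises a basic question about the first-order approach. If the hedged sensitivity is small at every nearby arbitrage-free model, is the model risk small?

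**Our contribution: sharp finite-radius bounds.** We answer this question for any number of assets and dates, with no regularity assumption on the models. We first show that the best bound implied by $S\le1$ is the intrinsic distance $\mathbb D_p$ that $\mathbb W_p$ induces on martingale laws. Our main result is
$$\mathbb W_p\le\mathbb D_p\le C\,\mathbb W_{p^2},\qquad\text{and}\qquad \mathbb D_p\le C\,\mathbb W_p^\alpha\ \text{ under a $p$-th moment bound},$$
with $\alpha$ as in the abstract. Neither exponent can be improved, even for prices of smooth bounded claims.

For $p=2$, bounded sensitivities therefore give a model risk of order $r$ on a $\mathbb W_4$-ball. On a $\mathbb W_2$-ball, the sharp uniform order is $r^{(N+1)/(2N)}$. We also show that the threshold $p^2$ persists when Vanilla options of all maturities are traded. This needs a structural condition on the marginals, and optimality is proved for one asset.

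The exponent $p^2$ has a simple heuristic explanation. Suppose that a scenario of small probability $m$ has to move by $\delta$. On its way it must be accompanied by the branches that compensate its drift, and these may have mass of order one. Spreading a fraction $\eta$ of them along the way costs $\eta\delta^p$. A mass $\eta m$ can then be in transit at any time, so the passage costs $m\delta^p\eta^{1-p}$. The best total cost is of order $m^{1/p}\delta^p=(m\delta^{p^2})^{1/p}$.

**Related geometric results.** Induced Wasserstein geometry goes back to Carlen & Gangbo [8]. Conforti, Lacker & Pal [11] introduced it for couplings. Chaintron & Lacker [9] and Chaintron & Picco [10] obtained geodesics in spaces of couplings under log-concavity conditions. The use of a constraint-preserving diffusion in Section 5.5 is in the spirit of [9]. Our Hölder bound is a martingale analogue of Shnirelman's inequality for volume-preserving maps [19]. We know of no earlier sharp comparison between $\mathbb W_p$ and the distance that it induces on martingale laws.

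**Practical aspects.** The loss comes from rare moves that are compensated by a likely small move in the opposite direction, as in a default model. It disappears for reference models with conditionally symmetric increments, such as Bachelier's: there $\mathbb D_p\le C\,\mathbb W_p$ against every martingale competitor. At the Black–Scholes model, $\mathbb W_q$ suffices for every $q>p$.

## 2. Notations and Definitions

Fix $d\ge1$, $N\ge2$ and $1<p<\infty$. The space $\mathbb X=(\mathbb R^d)^N$ carries the Euclidean norm. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(d,N,p)$.

For $x\in\mathbb X$, write $x_{<t}=(x_1,\dots,x_{t-1})$, $\Delta x_1=x_1$ and $\Delta x_t=x_t-x_{t-1}$. For $\varepsilon\in\{-1,1\}^N$, let $\varepsilon\star x$ be the path with increments $\varepsilon_t\Delta x_t$. Then $|\varepsilon\star x|\le C|x|$. Throughout, $\varepsilon$ is uniformly distributed and independent of all other variables, so that $\varepsilon\star x$ is a martingale.

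Let $\mathcal P_p$ be the set of laws on $\mathbb X$ with finite $p$-th moment. The standard Wasserstein distance of order $q\ge1$, possibly infinite, is $\mathbb W_q$. We write $\mu(f)=\int f\,d\mu$ and
$$V_p(\mu)=\Big(\sum_{t=2}^N\mathbb E^\mu|\Delta X_t|^p\Big)^{1/p}.$$

The letter $\mathcal C$ denotes one of the following two classes, and $\mathfrak H$ the associated space of hedges.

- The class $\mathrm M\subset\mathcal P_p$ of martingale laws. The hedges are $\sum_{t\ge2}h_t(x_{<t})\cdot\Delta x_t$, with $h_t\in C_b^1$.
- The class $\mathrm M(\mathbf m)\subset\mathrm M$ of laws with prescribed marginals $\mathrm m_1,\dots,\mathrm m_N$. The hedges may in addition contain $\sum_t(f_t(x_t)-\mathrm m_t(f_t))$, with $f_t\in C_b^1$.

In both cases, $\mathcal C=\{\lambda\in\mathcal P_p:\lambda(\mathfrak h)=0\text{ for all }\mathfrak h\in\mathfrak H\}$. We set $B^{\mathcal C}(\mu,r)=\{\lambda\in\mathcal C:\mathbb W_p(\mu,\lambda)\le r\}$.

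**Definition 2.1.** A criterion $g:\mathcal P_p\to\mathbb R$ is *smooth* if it satisfies the standing assumption of [18]. That is, it has a linear functional derivative $\delta_mg(\mu,x)$ whose gradient in $x$ is jointly continuous and is $O(1+|x|^{p-1})$, locally uniformly in $\mu$. For $\mu\in\mathcal C$, set
$$S^{\mathcal C}(g,\mu)=\inf_{\mathfrak h\in\mathfrak H}\big\|\nabla(\delta_mg(\mu,\cdot)+\mathfrak h)\big\|_{L^{p'}(\mu)},\qquad \bar S^{\mathcal C}(g,\mu,\rho)=\sup_{\lambda\in B^{\mathcal C}(\mu,\rho)}S^{\mathcal C}(g,\lambda).$$
If $\mu$ has no finite $p'$-th moment, which can happen only for $p<2$, we allow only $\mathfrak h=0$. A claim $f$ is identified with the criterion $\mu\mapsto\mu(f)$.

**Definition 2.2.** For $\mu,\nu\in\mathcal C$, the *intrinsic distance* $\mathbb D_p^{\mathcal C}(\mu,\nu)\in[0,\infty]$ is the infimum of the $\mathbb W_p$-lengths of continuous curves in $\mathcal C$ from $\mu$ to $\nu$. We write $\mathbb D_p=\mathbb D_p^{\mathrm M}$.

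We use two facts about the continuity equation $\partial_s\lambda_s+\operatorname{div}(v_s\lambda_s)=0$ on $[0,1]\times\mathbb X$; see [1, Lemma 8.1.2 and Theorem 8.3.1].

- **(F1)** Every $L$-Lipschitz curve in $(\mathcal P_p,\mathbb W_p)$ solves it with $\|v_s\|_{L^p(\lambda_s)}\le L$ for a.e. $s$.
- **(F2)** A solution in $\mathcal P_p$ with $\ell=\int_0^1\|v_s\|_{L^p(\lambda_s)}ds<\infty$ has a weakly continuous version. This version is $\mathbb W_p$-absolutely continuous and has length at most $\ell$.

## 3. Main Results

The first statement identifies the information carried by a bound on the sensitivities.

**Theorem 3.1.** *For all $\mu,\nu\in\mathcal C$,*
$$\mathbb D_p^{\mathcal C}(\mu,\nu)=\sup\big\{g(\nu)-g(\mu):\ g\text{ smooth},\ S^{\mathcal C}(g,\cdot)\le1\text{ on }\mathcal C\big\}.\tag{3.1}$$
*If $\mathbb D_p^{\mathcal C}(\mu,\nu)\le\rho<\infty$, a shortest curve exists, and every smooth $g$ satisfies*
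$$|g(\nu)-g(\mu)|\le\mathbb D_p^{\mathcal C}(\mu,\nu)\,\bar S^{\mathcal C}(g,\mu,\rho).\tag{3.2}$$

### 3.1 Martingale Model Deviation

Recall that $\alpha=1-\frac{(p-1)(N-1)}{p(N+p-2)}$. This number lies in $(1/p,1)$.

**Theorem 3.2.** *For all $\mu,\nu\in\mathrm M$,*
$$\mathbb D_p(\mu,\nu)\le C\,\mathbb W_{p^2}(\mu,\nu),\tag{3.3}$$
$$\mathbb D_p(\mu,\nu)\le C\Big(\mathbb W_p(\mu,\nu)+V_p(\mu)^{1-\alpha}\,\mathbb W_p(\mu,\nu)^\alpha\Big).\tag{3.4}$$

Both exponents are optimal for every $(d,N,p)$.

**Theorem 3.3.** *For every sufficiently small $r>0$, there are finitely supported $\mu_r,\nu_r\in\mathrm M$ and a claim $f_r\in C_b^\infty(\mathbb X)$ such that*
$$V_p(\mu_r)\le1,\qquad\mathbb W_p(\mu_r,\nu_r)\le r,\qquad\bar S^{\mathrm M}(f_r,\mu_r,cr^\alpha)\le1,\qquad\nu_r(f_r)-\mu_r(f_r)\ge cr^\alpha.$$
*In particular, $\mathbb D_p(\mu_r,\nu_r)\ge cr^\alpha$. Moreover, $\mathbb W_q(\mu_r,\nu_r)=o(r^\alpha)$ for every $1\le q<p^2$.*

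We now return to the lower and upper robust values of [18]:
$$\underline G(r)=\sup_{\nu\in B^{\mathcal C}(\mu,r)}g(\nu),\qquad\overline G(r)=\inf_{\mathfrak h\in\mathfrak H}\ \sup_{\mathbb W_p(\mu,\nu)\le r}\{g(\nu)+\nu(\mathfrak h)\}.$$

**Corollary 3.4.** *Let $\mathcal C=\mathrm M$ and $\mu\in\mathrm M$.*

*(i) For every smooth $g$ and every $r>0$,*
$$\underline G(r)\le g(\mu)+\rho\,\bar S^{\mathcal C}(g,\mu,\rho),\tag{3.5}$$
*where $\rho=C(r+V_p(\mu)^{1-\alpha}r^\alpha)$. For Lipschitz $C^1$ claims, $\overline G(r)$ obeys the same bound. No choice $\rho=o(r^\alpha)$ is valid uniformly over claims and over models with $V_p(\mu)\le1$.*

*(ii) The space $(\mathrm M,\mathbb D_p)$ is complete and geodesic, and its topology is that of $\mathbb W_p$.*

*(iii) No $\mathbb W_p$-Lipschitz map from $\mathcal P_p$ to $\mathrm M$ fixes every martingale law.*

The loss can be avoided if every scenario of the reference model has a fixed probability within some martingale component of that model.

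**Proposition 3.5.** *Let $\mu\in\mathrm M$, and let $x\mapsto\Gamma_x\in\mathrm M$ be a kernel such that $\int\Gamma_x\,\mu(dx)=\mu$ and $b(x):=\Gamma_x(\{x\})>0$ for $\mu$-a.e. $x$. For every $\nu\in\mathrm M$ and every coupling $(X,Y)$ of $(\mu,\nu)$,*
$$\mathbb D_p(\mu,\nu)^p\le C\,\mathbb E\big[b(X)^{1-p}|Y-X|^p\big].$$
*In particular, if $b\ge b_0>0$, then (3.5) holds with $\rho=Cb_0^{-1/p'}r$.*

### 3.2 Marginal Constraints at All Dates

Some condition on the marginals is needed here. For example, if they are finitely supported, $\mathrm M(\mathbf m)$ contains no nonconstant curve of finite length. We use the following sufficient condition.

**Assumption 3.6.** Each $\mathrm m_t$ is the invariant law of the diffusion $d\xi=-\xi\,ds+\sqrt{2\tau_t(\xi)}\,dW$ on $\mathbb R^d$, where $\tau_t\in C_b^\infty$ takes values in symmetric matrices. With $\tau_0=0$, there is $\kappa>0$ such that
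$$\tau_t(y)-\tau_{t-1}(x)\ge\kappa\,\mathrm{Id}\qquad\text{for all }x,y\in\mathbb R^d,\ 1\le t\le N.$$

The map $\tau_t$ is a Stein kernel of $\mathrm m_t$. Constant kernels give the marginals of any centred nondegenerate Bachelier model. For $d=1$, any kernels as above define admissible marginals, with densities
$$q_t(x)\propto\frac1{\tau_t(x)}\exp\Big(-\int_0^x\frac{y\,dy}{\tau_t(y)}\Big);\tag{3.6}$$
see Bibby, Skovgaard & Sørensen [7]. The assumption concerns only the marginals, and the joint laws may be singular.

**Theorem 3.7.** *Under Assumption 3.6, the class $\mathcal C=\mathrm M(\mathbf m)$ is nonempty and the following hold.*

*(i) For every $q>p^2$, there is $C=C(d,N,p,q,\tau)$ such that $\mathbb D_p^{\mathcal C}\le C\,\mathbb W_q$ on $\mathcal C$. Consequently, for every $0<\theta<1/p$, the bound (3.5) holds with $\rho=C_\theta r^\theta$, uniformly in $\mu\in\mathcal C$.*

*(ii) If $d=1$ and $1\le q<p^2$, the ratio $\mathbb D_p^{\mathcal C}/\mathbb W_q$ is unbounded on $\mathcal C$.*

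**Remark 3.8.** We do not decide the endpoint $q=p^2$ in Theorem 3.7. Lognormal marginals do not satisfy Assumption 3.6.

## 4. Examples for Specific Reference Models

The kernel in Proposition 3.5 can be built one date at a time. Let $P$ be the conditional law under $\mu$ of $\Delta X_t$ given $X_{<t}$, for $t\ge2$. Suppose that there are centred laws $\sigma_v$, measurable in $v$ and in the history, such that $\int\sigma_v\,P(dv)=P$.

Given $X=x$, define $Z$ as follows. Start from $Z_1=x_1$. While $Z_{<t}=x_{<t}$, draw $\Delta Z_t$ from $\sigma_{\Delta x_t}$. After the first deviation, use the transitions of $\mu$. Conditionally on $X$, the process $Z$ is a martingale. In the joint filtration of $(X,Z)$ it has the transitions of $\mu$, so its law is $\mu$. Thus $\Gamma_x=\operatorname{Law}(Z\mid X=x)$ is admissible, with
$$b(x)=\prod_{t=2}^N\sigma_{\Delta x_t}(\{\Delta x_t\}).$$

### 4.1 Symmetric or Elliptic Increments

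If every $P$ is symmetric, take $\sigma_v=\frac12(\delta_v+\delta_{-v})$, which gives $b\ge2^{1-N}$. This covers the Bachelier model and Euler schemes of driftless diffusions.

If every $P$ has an invertible covariance $\Sigma$, and $v\cdot\Sigma^{-1}v\le A$ holds $P$-a.s. for a fixed $A$, take
$$\sigma_v(dw)=\frac{\delta_v(dw)+(A-v\cdot\Sigma^{-1}w)\,P(dw)}{1+A}.$$
This is a centred probability measure, its average over $v$ is $P$, and $b\ge(1+A)^{1-N}$.

In both cases, $\mathbb D_p(\mu,\cdot)$ and $\mathbb W_p(\mu,\cdot)$ are comparable on all of $\mathrm M$.

### 4.2 The Black–Scholes Model

Let $d=1$. Given $v$, draw $w$ of the opposite sign with law proportional to $|w|P(dw)$. Let $\sigma_v$ be the average over $w$ of the centred law on $\{v,w\}$.

Put $a=\int w^+P(dw)=\int w^-P(dw)$. A point $v$ receives mass both as the first and as the second point of a pair. Hence the density of $\int\sigma_{v'}P(dv')$ with respect to $P$ at $v$ is
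$$\int_{vw<0}\frac{|w|+|v|}{a}\,\frac{|w|}{|v|+|w|}\,P(dw)=1.$$
By scaling, $\sigma_v(\{v\})\ge c_\mu(1+|v|/X_{t-1})^{-1}$, so $1/b(X)$ has moments of all orders. Hölder's inequality gives $\mathbb D_p(\mu,\cdot)\le C_{\mu,q}\mathbb W_q(\mu,\cdot)$ on $\mathrm M$, for every $q>p$.

## 5. Proofs

### 5.1 Integration of the sensitivity

**Proof of Theorem 3.1.** Put $\mathfrak m(\lambda)=\lambda((1+|x|^2)^{p/2})^{1/p}$ and $\mathcal C_R=\mathcal C\cap\{\mathfrak m\le R\}$. This set is convex. It is weakly compact, because hedges have linear growth and $p>1$.

**Step 1. The upper bound.** Let $\nu_n\to\mu$ in $(\mathcal C,\mathbb W_p)$. Take optimal couplings $(X,Y_n)$ on a common space, and put $r_n=\|Y_n-X\|_p$. By Definition 2.1 and uniform integrability,
$$g(\nu_n)-g(\mu)=\mathbb E[\nabla\delta_mg(\mu,X)\cdot(Y_n-X)]+o(r_n).$$
Every hedge is $C^1$ and satisfies $|\mathfrak h(y)-\mathfrak h(x)|\le C_{\mathfrak h}(1+|x|)|y-x|$. If $X\in L^{p'}$, Hölder's inequality and dominated convergence therefore give
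$$0=\nu_n(\mathfrak h)-\mu(\mathfrak h)=\mathbb E[\nabla\mathfrak h(X)\cdot(Y_n-X)]+o(r_n).$$
Adding the two expansions shows that $|g(\nu_n)-g(\mu)|\le(S^{\mathcal C}(g,\mu)+o(1))r_n$.

Along a curve in $\mathcal C$ parametrized by arc length, the Dini derivatives of $g$ are thus bounded in absolute value by $S^{\mathcal C}$. The variation of $g$ is at most the length of the curve times the supremum of $S^{\mathcal C}$ on it. This proves the inequality $\ge$ in (3.1).

If the distance is finite, a minimizing sequence of constant-speed curves stays in some $\mathcal C_R$, which is $\mathbb W_1$-compact. The Arzelà–Ascoli theorem and the weak lower semicontinuity of $\mathbb W_p$ give a shortest curve. It stays in $B^{\mathcal C}(\mu,\rho)$, which proves (3.2).

**Step 2. A Hamilton–Jacobi subsolution.** We use the duality of Benamou & Brenier [6]. Fix $0<\rho<\mathbb D_p^{\mathcal C}(\mu,\nu)$ and $R\ge2\max(\mathfrak m(\mu),\mathfrak m(\nu))$.

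Let $\mathcal K$ be the set of measures $Q=ds\,Q_s(dx)$ on $[0,1]\times\mathbb X$ with $Q_s\in\mathcal C_R$ for a.e. $s$. It is convex and tight. It is also closed, since the constraints pass to the limit after integration against nonnegative continuous functions of $s$, and countably many hedges suffice to express them. For $\phi\in C_c^\infty([0,1]\times\mathbb X)$, define
$$\Lambda(Q,\phi)=\nu(\phi_1)-\mu(\phi_0)-Q\big(\partial_s\phi+|\nabla\phi|^{p'}/p'\big).$$

Suppose that $\sup_\phi\Lambda(Q,\phi)\le\rho^p/p$ for some $Q\in\mathcal K$. Optimizing over scalar multiples of $\phi$ gives
$$|\nu(\phi_1)-\mu(\phi_0)-Q(\partial_s\phi)|\le\rho\,\|\nabla\phi\|_{L^{p'}(Q)}.$$
By the Hahn–Banach theorem, $(Q_s)$ then solves a continuity equation with endpoints $\mu,\nu$ and $\|v\|_{L^p(Q)}\le\rho$. By (F2), this contradicts the choice of $\rho$.

Compactness and Sion's minimax theorem [20] now provide $\phi$ with $\min_{Q}\Lambda(Q,\phi)>\rho^p/p$. The function
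$$H(s)=\max_{\lambda\in\mathcal C_R}\lambda\big(\partial_s\phi_s+|\nabla\phi_s|^{p'}/p'\big)$$
is continuous. Piecewise constant choices of $Q_s$ show that $\nu(\phi_1)-\mu(\phi_0)-\int_0^1H>\rho^p/p$. Set $\psi_s=\phi_s-\int_0^sH-s\rho^p/p$. By Young's inequality,
$$\nu(\psi_1)>\mu(\psi_0),\qquad-\frac d{ds}\lambda(\psi_s)\ge\rho\,\|\nabla\psi_s\|_{L^{p'}(\lambda)}\quad\text{for all }\lambda\in\mathcal C_R.\tag{5.1}$$

**Step 3. Construction of the criterion.** Take a smooth nondecreasing $\chi$ that equals $0$ up to $\mu(\psi_0)$ and $1$ from $\nu(\psi_1)$ on. Define
$$g_0(\lambda)=\rho\int_0^1\chi(\lambda(\psi_s))\,ds.$$
This criterion is smooth and takes values in $[0,\rho]$. By (5.1), $g_0(\mu)=0$ and $g_0(\nu)=\rho$. For $\lambda\in\mathcal C_R$,
$$\|\nabla\delta_mg_0(\lambda,\cdot)\|_{L^{p'}(\lambda)}\le-\int_0^1\frac d{ds}\chi(\lambda(\psi_s))\,ds\le1.$$

Choose a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$, with $|\zeta'|\le3$. Since $\|\nabla\delta_m\mathfrak m(\lambda,\cdot)\|_{L^{p'}(\lambda)}\le1$, the smooth criterion $g=g_0\,\zeta(\mathfrak m/R)/(1+3\rho/R)$ has sensitivity at most one on all of $\mathcal C$. It satisfies $g(\nu)-g(\mu)=\rho/(1+3\rho/R)$. Let $R\to\infty$, and then $\rho\uparrow\mathbb D_p^{\mathcal C}(\mu,\nu)$. $\square$

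Formula (3.1) shows in particular that $\mathbb D_p^{\mathcal C}$ is lower semicontinuous for $\mathbb W_p$.

### 5.2 Reduction to one intermediate model

For a signed measure $\sigma$ of zero mass and a law $\lambda$, let $\|\sigma\|_\lambda$ be the least $a\in[0,\infty]$ such that
$$|\sigma(\phi)|\le a\,\|\nabla\phi\|_{L^{p'}(\lambda)}\qquad\text{for all }\phi\in C_b^\infty(\mathbb X).$$
Part (i) below is the usual comparison with a negative Sobolev norm, as in Peyre [15]. Its proof uses only linear interpolation, so it respects our constraints.

**Lemma 5.1.** *(i) For $\mu,\nu,\lambda\in\mathcal C$, we have $\mathbb D_p^{\mathcal C}(\mu,\nu)\le p\|\mu-\lambda\|_\lambda+p\|\nu-\lambda\|_\lambda$.*

*(ii) If $(\lambda_s)_{s\in[0,1]}$ is an $L$-Lipschitz curve in $\mathcal C$, then $\lambda=\int_0^1\lambda_s\,ds$ belongs to $\mathcal C$, and $\|\lambda_0-\lambda\|_\lambda\le L$.*

**Proof.** (i) Suppose that $a=\|\mu-\lambda\|_\lambda$ is finite. By the Hahn–Banach theorem, $\mu-\lambda=-\operatorname{div}(w\lambda)$ with $\|w\|_{L^p(\lambda)}\le a$. The curve $\mu_s=(1-s)\lambda+s\mu$ lies in $\mathcal C$ and has velocity $v_s=w\,d\lambda/d\mu_s$. Since $d\lambda/d\mu_s\le(1-s)^{-1}$, we have $\|v_s\|_{L^p(\mu_s)}\le a(1-s)^{-1/p'}$. By (F2), the length is at most $pa$. The same argument applies to $\nu$.

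(ii) By (F1) and Hölder's inequality, $|\lambda_s(\phi)-\lambda_0(\phi)|\le L\|\nabla\phi\|_{L^{p'}(\lambda)}$. Integrate in $s$. $\square$

In the next lemma the curve need not reach $\nu$. It only has to put some mass on the segments from $X$ to $Y$.

**Lemma 5.2.** *Let $(X,Y)$ be a coupling of $\mu,\nu\in\mathrm M$, and let $w>0$ be a random variable on the same space. Suppose that an $L$-Lipschitz curve $(\lambda_s)_{s\in[0,1]}$ in $\mathrm M$ satisfies $\lambda_0=\mu$ and*
$$\int_0^1\lambda_s\,ds\ \ge\ \mathbb E\Big[w\int_0^1\delta_{X+s(Y-X)}\,ds\Big].\tag{5.2}$$
*Then $\mathbb D_p(\mu,\nu)\le2pL+p\,\mathbb E[w^{1-p}|Y-X|^p]^{1/p}$.*

**Proof.** Let $\lambda$ be the left side of (5.2). By Hölder's inequality,
$$|\nu(\phi)-\mu(\phi)|\le\mathbb E\int_0^1|\nabla\phi(X+s(Y-X))|\,|Y-X|\,ds\le\mathbb E[w^{1-p}|Y-X|^p]^{1/p}\,\|\nabla\phi\|_{L^{p'}(\lambda)}.$$
This bounds $\|\nu-\mu\|_\lambda$. Conclude by Lemma 5.1 and the triangle inequality. $\square$

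**Proof of Proposition 3.5.** Given $(X,Y)$, draw $Z$ from $\Gamma_X$. Let $\lambda_s$ be the law of $Z+s\,\varepsilon\star(Y-X)$. Conditionally on $(X,Y)$, this is a sum of independent martingales. Mixtures of martingale laws are martingale laws, so $\lambda_s\in\mathrm M$.

The curve starts at $\mu$ and has Lipschitz constant at most $C\|Y-X\|_p$. Restricting to the event $\{Z=X,\ \varepsilon=(1,\dots,1)\}$ gives (5.2) with $w=2^{-N}b(X)$. Since $b\le1$, Lemma 5.2 proves the estimate. The last assertion follows from (3.2). $\square$

### 5.3 The two upper bounds

**Proof of Theorem 3.2.**

**Step 1. Discretization.** Partition $\mathbb R^d$ into cubes of side $\epsilon$. For a martingale $X$, let $\mathcal G_t$ be generated by the cubes that contain $\Delta X_1,\dots,\Delta X_t$. The process with increments $\mathbb E[\Delta X_t\mid\mathcal G_t]$ is a $(\mathcal G_t)$-martingale. It takes countably many values and lies within $C\epsilon$ of $X$ a.s. By lower semicontinuity of $\mathbb D_p$, we may therefore assume that $\mu$ and $\nu$ are carried by countable sets.

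**Step 2. Decomposition into trees.** Call a martingale law a *tree* if $X_1$ is deterministic and each transition has at most $d+1$ atoms. A tree has at most $K=(d+1)^{N-1}$ paths, which we call leaves. The role of such laws is classical, see Jacod & Shiryaev [12]. We prove the decomposition that we need.

Let $P$ be a centred, purely atomic law on $\mathbb R^d$. There are countably many centred laws whose support is an affinely independent set of atoms of $P$. Enumerate them, and subtract from $P$, in turn, the largest multiple of each that leaves a nonnegative measure. The final remainder is centred. If it were nonzero, $0$ would lie in the convex hull of its atoms. By Carathéodory's theorem, it would then dominate a positive multiple of one of the enumerated laws, contradicting maximality. So $P$ is a countable mixture of centred laws with at most $d+1$ atoms.

Applying this successively at each node writes $\mu$ as a countable mixture of trees. Fix a coupling $\gamma$ of $\mu$ and $\nu$. Draw a tree from the mixture, with leaves $x^i$ and probabilities $\pi_i$. For each leaf, draw a point $x^i+u^i$ from $\gamma(\cdot\mid x^i)$. Put $\pi_i=0$ and $u^i=0$ for unused indices. The random object $\mathsf T=(\pi_i,x^i,u^i)_{i\le K}$ satisfies
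$$\gamma=\mathbb E\sum_{i\le K}\pi_i\,\delta_{(x^i,\,x^i+u^i)}.$$
We realize $\gamma$ as the law of $(X,Y)=(x^I,x^I+u^I)$, where $\mathbb P(I=i\mid\mathsf T)=\pi_i$.

**Step 3. Proof of (3.3).** Assume that $\mathbb W_{p^2}(\mu,\nu)<\infty$, and let $\gamma$ be optimal for this distance. Given $\mathsf T$, draw a path $Z$ from the tree. Independently, let $U=u^i$ with probability $\pi_i^{1/p}/K$, and $U=0$ with the remaining probability.

The laws $\lambda_s$ of $Z+s\,\varepsilon\star U$ form a curve in $\mathrm M$ that starts at $\mu$. Condition (5.2) holds with $w=2^{-N}\pi_I^{1/p}/K$. Since $1+(1-p)/p=1/p$, both $L^p$ and $\mathbb E[w^{1-p}|Y-X|^p]$ are at most a constant times
$$\mathbb E\sum_{i\le K}\pi_i^{1/p}|u^i|^p\le K^{1/p'}\Big(\mathbb E\sum_{i\le K}\pi_i|u^i|^{p^2}\Big)^{1/p}=K^{1/p'}\,\mathbb W_{p^2}(\mu,\nu)^p.$$
Lemma 5.2 gives (3.3).

**Step 4. Rounding the trees.** For (3.4), we first deform the trees so as to remove very small probabilities. Let $\gamma$ be optimal for $r=\mathbb W_p(\mu,\nu)>0$. Write $V=V_p(\mu)$, and fix an integer $k\ge1$.

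Consider a node of $\mathsf T$ with outgoing increments $v_j$ and transition probabilities $\theta_j$. Divide $[0,k)$ into intervals of lengths $k\theta_j$. Let $n_j$ count the points of a uniformly shifted copy of $\mathbb Z$ in the $j$-th interval. Use independent shifts at different nodes, and call the resulting family of integers $\mathsf n$.

Conditionally on $\mathsf T$, we have $\sum_jn_j=k$, $\mathbb En_j=k\theta_j$ and $|n_j-k\theta_j|\le1$. Hence $\mathbb E|n_j-k\theta_j|^p\le\mathbb E|n_j-k\theta_j|\le2k\theta_j$. The drift of the rounded transition,
$$\bar v=\frac1k\sum_jn_jv_j=\frac1k\sum_j(n_j-k\theta_j)v_j,$$
therefore satisfies
$$\mathbb E[\bar v\mid\mathsf T]=0,\qquad\mathbb E[|\bar v|^p\mid\mathsf T]\le Ck^{1-p}\sum_j\theta_j|v_j|^p.\tag{5.3}$$

Let $Z$ be the walk on the tree with transition probabilities $n_j/k$. Let $\iota_2,\dots,\iota_N$ be independent fair $\{0,1\}$-valued variables. Define a correction $\Xi$ by $\Xi_1=0$ and $\Delta\Xi_t=-2\iota_t\,\bar v(Z_{<t})$. We use two different conditionings.

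- *Given $\mathsf T$ only*, the integers at the current node are independent of the past of $(Z,\Xi)$. So $Z$ has the law of the original tree, and $(Z,\Xi)$ is a martingale. By (5.3), $\mathbb E|\Xi|^p\le Ck^{1-p}V^p$.
- *Given $(\mathsf T,\mathsf n)$*, the drifts of $Z$ and $\Xi$ are $\bar v$ and $-\bar v$. So $Z+\Xi$ is a martingale.

**Step 5. Proof of (3.4).** Let $\hat\pi_i=\mathbb P(Z=x^i\mid\mathsf T,\mathsf n)$, with $\hat\pi_i=0$ for unused indices. This is an integer multiple of $k^{1-N}$, and $\mathbb E[\hat\pi_i\mid\mathsf T]=\pi_i$. Thus $\mathbb P(\hat\pi_i>0\mid\mathsf T)\le k^{N-1}\pi_i$. Take an independent uniform index $J\in\{1,\dots,K\}$, and set $U=u^J\mathbf 1_{\{\hat\pi_J>0\}}$. Then $\mathbb E|U|^p\le k^{N-1}r^p$.

Let $(\lambda'_s)_{s\in[0,1]}$ be the concatenation, at double speed, of the curves
$$s\mapsto\operatorname{Law}(Z+s\,\Xi)\qquad\text{and}\qquad s\mapsto\operatorname{Law}(Z+\Xi+s\,\varepsilon\star U),\qquad s\in[0,1].$$
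The two conditionings in Step 4 show, respectively, that these curves lie in $\mathrm M$. For $\eta\in(0,1]$, put $\lambda_s=(1-\eta)\mu+\eta\lambda'_s$. This curve starts at $\mu$, and its Lipschitz constant satisfies
$$L^p\le C\eta\,(k^{1-p}V^p+k^{N-1}r^p).$$

Restrict the second part of the curve to the event where all $\iota_t=0$, all $\varepsilon_t=1$, and $Z=x^J$. Since $\mathbb E[\hat\pi_i\mid\mathsf T]=\pi_i$, this gives (5.2) with $w=4^{-N}\eta/K$. By Lemma 5.2,
$$\mathbb D_p(\mu,\nu)^p\le C\big(\eta k^{1-p}V^p+\eta k^{N-1}r^p+\eta^{1-p}r^p\big).$$
Choose the least integer $k\ge1$ with $k^{N+p-2}\ge(V/r)^p$, and take $\eta=k^{-(N-1)/p}$. The first term is at most the second, and the last two are equal. Hence
$$\mathbb D_p(\mu,\nu)\le Ck^{(N-1)/p^{\,}\cdot\,1/p'}\,r\le Cr\Big(1+(V/r)^{\frac{N-1}{p'(N+p-2)}}\Big).$$
The last exponent is $1-\alpha$. $\square$

### 5.4 Optimality of the exponents

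**Proof of Theorem 3.3.** We write the proof for one asset. If $d>1$, the other assets vanish under $\mu$ and $\nu$, and all functions and events below refer to the first asset.

**Step 1. The models.** For $\beta\in(0,\frac12]$ and $2\le t\le N$, set
$$\delta=\beta^{1/p'},\qquad\ell_t=\beta^{-(t-1)/p},\qquad\kappa_t=\frac{2\beta\ell_t}{1-\beta}\in[2\beta\ell_t,4\beta\ell_t].$$
Under $\mu$, the initial price $X_1$ is uniform on $\{0,\delta\}$. As long as no downward move has occurred, $\Delta X_t$ equals $2\ell_t$ with probability $\beta$, and $-\kappa_t$ otherwise. After a downward move, the path is constant. There is one exception: if $X_1=\delta$, the final upward move $2\ell_N$ is replaced by $\ell_N$ or $3\ell_N$, each with probability $\beta/2$. The law $\nu$ is defined in the same way, with the exception at $X_1=0$.

Both laws are martingale laws, and $V_p(\mu)\le C$. They differ only on the paths with $N-1$ upward moves, which have mass $\beta^{N-1}$. Translating these paths by $\pm\delta$ gives
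$$\mathbb W_q(\mu,\nu)\le\sqrt N\,\delta\,\beta^{(N-1)/q}\qquad\text{for all }q\ge1.\tag{5.4}$$

**Step 2. The claim.** Choose smooth functions $a,b:\mathbb R\to[0,1]$ as follows. The function $a$ equals $1$ on $(-\infty,\frac13]$ and $0$ on $[\frac23,\infty)$. The function $b$ is supported in $[\frac32,\frac52]$ and equals $1$ on $[\frac74,\frac94]$. Define
$$f(x)=a(x_1/\delta)\prod_{t=2}^Nb(\Delta x_t/\ell_t).$$
Then $\mu(f)=\frac12\beta^{N-1}$ and $\nu(f)=0$. Put $F_1=\{\frac13\le x_1/\delta\le\frac23\}$ and, for $t\ge2$,
$$E_t=\{\tfrac14\le|\Delta x_t/\ell_t-2|\le\tfrac12\},\qquad F_t=E_t\cup\big(F_{t-1}\cap\{\Delta x_t\ge\ell_t\}\big).$$
Since $\delta\le1\le\ell_t$, we have $|\nabla f|\le C\delta^{-1}\mathbf 1_{F_N}$.

**Step 3. Nearby martingales give little mass to $F_N$.** Let $\lambda\in\mathrm M$ and $\rho=\mathbb W_p(\mu,\lambda)$. We claim that
$$\lambda(F_t)\le C\beta^{t-1}(\rho/\delta)^p,\qquad1\le t\le N.\tag{5.5}$$
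Let $(X,Z)$ be an optimal coupling of $(\mu,\lambda)$. Markov's inequality proves the case $t=1$. Since $\Delta X_t/\ell_t\in(-\infty,0]\cup\{1,2,3\}$, it also gives $\lambda(E_t)\le C(\rho/\ell_t)^p=C\beta^{t-1}\rho^p$.

Write $e=|\Delta Z_t-\Delta X_t|$. Then $(\Delta Z_t)^-\le\kappa_t+e\le2\kappa_t+\kappa_t^{1-p}e^p$. The event $F_{t-1}$ is known at date $t-1$, so the martingale property of $Z$ yields
$$\begin{aligned}\ell_t\,\lambda\big(F_{t-1}\cap\{\Delta x_t\ge\ell_t\}\big)&\le\mathbb E[\mathbf 1_{F_{t-1}}(Z)(\Delta Z_t)^+]=\mathbb E[\mathbf 1_{F_{t-1}}(Z)(\Delta Z_t)^-]\\&\le2\kappa_t\,\lambda(F_{t-1})+C\kappa_t^{1-p}\rho^p.\end{aligned}$$
Divide by $\ell_t$, and use $\ell_t^{-p}=\beta^{t-1}$ and $\beta^{1-p}=\delta^{-p}$. Together with the bound on $\lambda(E_t)$, this gives
$$\lambda(F_t)\le8\beta\,\lambda(F_{t-1})+C\beta^{t-1}(\rho/\delta)^p.$$
So (5.5) follows by induction.

**Step 4. Conclusion.** Set $R=\delta\beta^{(N-1)/p^2}$ and $\tilde f=-2R\beta^{1-N}f$. Steps 2 and 3 give
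$$\nu(\tilde f)-\mu(\tilde f)=R,\qquad\|\nabla\tilde f\|_{L^{p'}(\lambda)}\le C\Big(\frac{\mathbb W_p(\mu,\lambda)}R\Big)^{p-1}\quad\text{for all }\lambda\in\mathrm M.$$
Thus $\tilde f/C$ has sensitivity at most one on $B^{\mathrm M}(\mu,R)$, and its two prices differ by $R/C$. Either $\mathbb D_p(\mu,\nu)>R$, or (3.2) applies with radius $R$. In both cases, $\mathbb D_p(\mu,\nu)\ge cR$.

By (5.4), $\mathbb W_p(\mu,\nu)\le\sqrt N\beta^{(N+p-2)/p}$, and direct computation gives $R=(\beta^{(N+p-2)/p})^\alpha$. For $q<p^2$, (5.4) also gives $\mathbb W_q(\mu,\nu)=o(R)$ as $\beta\to0$.

Finally, dilate the models by a fixed factor $c_0$ so that $V_p(\mu)\le1$, and replace $\tilde f$ by $c_0\tilde f(\cdot/c_0)$. As $\beta$ varies, $r=c_0\sqrt N\beta^{(N+p-2)/p}$ takes all sufficiently small values. $\square$

**Proof of Corollary 3.4.** (i) Combining (3.2) and (3.4) gives (3.5), and Theorem 3.3 gives its optimality. For a Lipschitz claim $f$, the map $\nu\mapsto\nu(f+\mathfrak h)$ is affine and weakly continuous on the weakly compact convex set $\{\mathbb W_p(\mu,\cdot)\le r\}$. Sion's theorem then gives $\overline G=\underline G$.

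(ii) This follows from $\mathbb W_p\le\mathbb D_p$, from (3.4), from the closedness of $\mathrm M$ in $\mathcal P_p$, and from Theorem 3.1.

(iii) If such a map were $L$-Lipschitz, the images of Wasserstein geodesics would give $\mathbb D_p\le L\,\mathbb W_p$. This contradicts Theorem 3.3. $\square$

### 5.5 The upper bound under marginal constraints

In the last two subsections, Assumption 3.6 holds, $\mathcal C=\mathrm M(\mathbf m)$, and constants may also depend on $q$ and on the $\tau_t$.

The perturbations of Section 5.3 change the marginals. We replace them by a diffusion $\xi(s)\in\mathbb X$, running in an auxiliary time $s$ and driven by independent $d$-dimensional Brownian motions $W^1,\dots,W^N$:
$$d\Delta\xi_t=-\Delta\xi_t\,ds+\sqrt{2\big(\tau_t(\xi_t)-\tau_{t-1}(\xi_{t-1})\big)}\;dW^t,\qquad1\le t\le N.\tag{5.6}$$
This has the form $d\xi=-\xi\,ds+\sigma(\xi)\,dW$, where $\sigma$ and $\sigma^{-1}$ belong to $C_b^\infty$. Let $(P_s)$ be its semigroup. With $\zeta$ uniform on the unit ball of $\mathbb X$, set
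$$Q_u=P_{\frac12\log(1+u^2)},\qquad\Phi_u(x)=\frac{x+u\zeta}{\sqrt{1+u^2}},\qquad u\ge0.$$

**Lemma 5.3.** *(i) The class $\mathcal C$ is nonempty, has uniformly bounded moments of every order, and is preserved by $Q_u$.*

*(ii) For $\mu\in\mathcal C$, $\phi\in C_b^\infty$ and $u>0$, we have $|\frac d{du}\mu Q_u(\phi)|\le C\|\nabla\phi\|_{L^{p'}(\mu Q_u)}$.*

*(iii) If $u>0$ and $|z-x|\le u$, then $Q_u(x,\cdot)\ge c\operatorname{Law}(\Phi_u(z))$.*

**Proof.** (i) Summing (5.6) shows that $\xi_t$ has drift $-\xi_t$ and bracket $2\tau_t(\xi_t)\,ds$. It therefore solves the well-posed martingale problem of Assumption 3.6, and its law $\mathrm m_t$ is preserved.

Let $\xi(0)$ have a martingale law, fix $t\ge2$, and let $\mathcal H$ be generated by $\xi_{<t}(0)$ and $W^1,\dots,W^{t-1}$. The system is triangular, so $\xi_{<t}(s)$ is $\mathcal H$-measurable. The variable $\Delta\xi_t(s)$ is the sum of $e^{-s}\Delta\xi_t(0)$ and an integral against $W^t$ with bounded integrand. Both terms have zero mean given $\mathcal H$, because $W^t$ remains a Brownian motion when $\mathcal H$ is added to the filtration. Hence $\xi(s)$ has a martingale law.

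The stochastic integral $\xi(s)-e^{-s}\xi(0)$ has all moments bounded uniformly in $s$ and in the starting point. Letting $s\to\infty$ shows that each $\mathrm m_t$ has all moments. Finally, start (5.6) at $0$. Each $\xi_t$ is a uniformly elliptic diffusion with an invariant probability, so its law converges to $\mathrm m_t$. Any weak limit point of $\operatorname{Law}(\xi(s))$ belongs to $\mathcal C$.

(ii) We use the standard integration by parts estimate
$$|P_s(\partial_i\psi)(x)|\le C(s\wedge1)^{-1/2}\big(P_s|\psi|^{p'}(x)\big)^{1/p'},\qquad\psi\in C_b^\infty.\tag{5.7}$$
We recall why it is uniform in $x$. For $s\le1$, let $\mathsf J$ be the first variation of the flow, and put $h_v=s^{-1}\sigma(\xi(v))^{-1}\mathsf J_v\mathsf J_s^{-1}e_i$ for $v\le s$. The Malliavin derivative satisfies $\int_0^sD_v\xi(s)\,h_v\,dv=e_i$. Hence $P_s(\partial_i\psi)(x)=\mathbb E[\psi(\xi(s))\,\delta(h)]$, where $\delta$ is the Skorokhod integral.

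The processes $\mathsf J$, $\mathsf J^{-1}$, $\sigma(\xi)^{-1}$ and their Malliavin derivatives have all moments bounded on $[0,1]$, uniformly in $x$. Meyer's inequality [14, Section 1.5] gives $\|\delta(h)\|_p\le C\|h\|_{1,p}\le Cs^{-1/2}$. The Markov property extends (5.7) to $s>1$.

The generator has the form $\operatorname{div}(A\nabla\phi)-(x+\operatorname{div}A)\cdot\nabla\phi$ with $A\in C_b^\infty$. By (5.7) and the moment bound in (i),
$$\Big|\frac d{ds}\mu P_s(\phi)\Big|\le C(s\wedge1)^{-1/2}\|\nabla\phi\|_{L^{p'}(\mu P_s)}.$$
For $s=\frac12\log(1+u^2)$, the product $(s\wedge1)^{-1/2}\,ds/du$ is bounded. This proves (ii).

(iii) On $[0,1]$, the process $e^s\xi(s)$ is a driftless uniformly elliptic diffusion whose coefficients are smooth with bounded derivatives. Aronson's Gaussian lower bound [2] shows that the density of $P_s(x,\cdot)$ at $y$ is at least
$$cs^{-Nd/2}\exp\big(-C|y-e^{-s}x|^2/s\big),\qquad0<s\le1.$$
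For $s>1$, the point $\xi(s-1)$ lies within distance $C$ of $e^{-(s-1)}x$ with probability at least $\frac12$. We then apply the Gaussian bound over the last unit of time.

Put $\varrho=\sqrt{1-e^{-2s}}$. In both cases, the density is at least $c\varrho^{-Nd}$ on the ball of centre $e^{-s}x$ and radius $2\varrho$. For $s=\frac12\log(1+u^2)$ and $|z-x|\le u$, the variable $\Phi_u(z)$ is uniform on a ball of radius $\varrho$ contained in that ball. $\square$

**Proof of Theorem 3.7 (i).** Let $(X,Y)$ be an optimal coupling for $r=\mathbb W_q(\mu,\nu)>0$, and put $\Theta=|Y-X|$. Since $q>p^2$, we can choose $a>p$ with $p+a(p-1)<q$. Define the probability density $\omega(u)=\frac ar(1+u/r)^{-1-a}$ on $(0,\infty)$, and set
$$\bar\mu=\int_0^\infty\mu Q_u\,\omega(u)\,du,\qquad\bar\nu=\int_0^\infty\nu Q_u\,\omega(u)\,du,\qquad\lambda=\frac{\bar\mu+\bar\nu}2\in\mathcal C.$$

**Step 1. The cost of smoothing.** We have $\int_u^\infty\omega=(r+u)\omega(u)/a$. Lemma 5.3 (ii) and Hölder's inequality give
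$$|\bar\mu(\phi)-\mu(\phi)|\le C\Big(\int_0^\infty(r+u)^p\omega(u)\,du\Big)^{1/p}\|\nabla\phi\|_{L^{p'}(\bar\mu)}.$$
Since $a>p$, it follows that $\|\bar\mu-\mu\|_\lambda\le Cr$. In the same way, $\|\bar\nu-\nu\|_\lambda\le Cr$.

**Step 2. The cost of transport.** For $u\in[\Theta,2\Theta]$, join $X$ to $Y$ in three pieces. Follow $v\mapsto\Phi_v(X)$ for $0\le v\le u$, then the image under $\Phi_u$ of the segment $[X,Y]$, and then $v\mapsto\Phi_v(Y)$ backwards.

We have $|\partial_v\Phi_v(x)|\le1+|x|$, and $\Phi_u$ is $1$-Lipschitz. Integrate $|\nabla\phi|$ along this path, and average over $\zeta$ and $u$. By Lemma 5.3 (iii),
$$|\phi(Y)-\phi(X)|\le C(1+|X|+|Y|)\int_0^{2\Theta}\big(Q_u|\nabla\phi|(X)+Q_u|\nabla\phi|(Y)\big)\,du.$$
Take expectations, and apply Hölder's inequality with weight $\omega$ and Jensen's inequality for $Q_u$. This gives
$$\begin{aligned}\|\nu-\mu\|_\lambda^p&\le C\,\mathbb E\Big[(1+|X|+|Y|)^p\int_0^{2\Theta}\omega(u)^{1-p}\,du\Big]\\&\le Cr^p\,\mathbb E\big[(1+|X|+|Y|)^p\,(1+\Theta/r)^{p+a(p-1)}\big]\le Cr^p.\end{aligned}$$
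The last step uses $\|\Theta/r\|_q=1$, the choice of $a$, and the moment bounds on $\mathcal C$.

**Step 3. Conclusion.** We have $2(\mu-\lambda)=(\mu-\bar\mu)+(\nu-\bar\nu)+(\mu-\nu)$, and a similar identity for $\nu$. Lemma 5.1 (i) gives $\mathbb D_p^{\mathcal C}(\mu,\nu)\le Cr$.

For $0<\theta<1/p$, choose $q\in(p^2,p/\theta)$. Interpolation between $L^p$ and a high moment gives $\mathbb W_q\le C_\theta\mathbb W_p^\theta$ on $\mathcal C$. The last assertion now follows from (3.2). $\square$

### 5.6 Optimality under marginal constraints

**Proof of Theorem 3.7 (ii).** We place many copies of a two-date obstruction in the tail of the marginals.

**Step 1. The local construction.** Since $\sup\tau_1<\inf\tau_2$, formula (3.6) allows us to fix $z$ so large that, with $I=[z,z+1]$ and $I^*=[z-1,z+4]$,
$$q_1<q_2\ \text{ on }[z-1,\infty),\qquad3\sup_Iq_1\le\inf_{I^*}q_2.$$
Split $I$ into consecutive intervals $I_1,\dots,I_{4n}$ of equal $\mathrm m_1$-mass. Their lengths lie between $c/n$ and $C/n$. Define $e$ on $I_j$ to be $1$ if $j\equiv1\pmod4$, to be $-1$ if $j\equiv3\pmod4$, and to be $0$ if $j$ is even.

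Fix a nonzero smooth $\chi$ supported in $[z+3,z+4]$, with $|\chi|\le1$ and $\int\chi(y)\,dy=\int y\chi(y)\,dy=0$. For $0<\beta\le1/7$, put
$$T(x)=\frac{x-\beta(z+7/2)}{1-\beta},\qquad\text{so that }0\le x-T(x)\le7\beta\text{ on }I.$$
For $x\in I$, define two martingale kernels $k^\pm(x,\cdot)$. Both equal $\delta_x$ if $e(x)=0$. Otherwise,
$$k^\pm(x,dy)=(1-\beta)\,\delta_{T(x)}(dy)+\beta\big(1\pm e(x)\chi(y)\big)\mathbf 1_{[z+3,z+4]}(y)\,dy.$$
Let $\sigma^\pm=\mathrm m_1|_I\otimes k^\pm$. Since $\int_Ie\,d\mathrm m_1=0$, these two measures have the same marginals $\sigma_1$ and $\sigma_2$. The measure $\sigma_2$ is carried by $I^*$ and has density at most $3\sup_Iq_1$. Hence $\sigma_2\le\mathrm m_2$.

**Step 2. Calibration.** The function $K\mapsto\int(y-K)^+(\mathrm m_2-\mathrm m_1)(dy)$ is nonnegative, because $\mathcal C$ is nonempty. It is bounded below by a positive constant on $I^*$, by the choice of $z$. The corresponding function for $\sigma_2-\sigma_1$ vanishes outside $I^*$ and is at most $\int|x_2-x_1|\,d\sigma^+\le C\beta$.

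For small $\beta$, uniformly in $n$, the measures $\mathrm m_1-\sigma_1$ and $\mathrm m_2-\sigma_2$ are therefore in convex order. Strassen's theorem [21] provides a martingale coupling of them, which we add to both $\sigma^+$ and $\sigma^-$. Extend to the later dates by fixed Markov martingale kernels from $\mathrm m_t$ to $\mathrm m_{t+1}$. This gives $\mu^\pm\in\mathcal C$.

Exchanging the parts of weight $\beta$ between $I_{4j+1}$ and $I_{4j+3}$, while keeping $x_2,\dots,x_N$ fixed, turns $\mu^-$ into $\mu^+$. Thus
$$\mathbb W_q(\mu^-,\mu^+)\le C\beta^{1/q}/n.\tag{5.8}$$

**Step 3. The lower bound.** Let $G$ be the union of the middle thirds of the even intervals. Choose $a\in C_b^\infty$ with values in $[0,1]$, equal to $1$ where $e=1$ and to $0$ where $e=-1$, such that $|a'|\le Cn\mathbf 1_G$. The claim $f(x)=a(x_1)\chi(x_2)$ satisfies
$$\mu^+(f)-\mu^-(f)=c\beta,\qquad|\nabla f|\le C+Cn\mathbf 1_F,\quad\text{where }F=\{x_1\in G,\ \Delta x_2\ge2\}.$$

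Set $R=\beta^{1/p^2}/n$. Let $\lambda\in B^{\mathcal C}(\mu^-,R)$, and let $(X,Z)$ be a $\mathbb W_p$-optimal coupling of $(\mu^-,\lambda)$. The martingale property of $Z$ gives
$$2\lambda(F)\le\mathbb E[\mathbf 1_G(Z_1)(\Delta Z_2)^-]\le\mathbb E[\mathbf 1_G(Z_1)(\Delta X_2)^-]+CR.$$
We split the last expectation according to the position of $X_1$.

- On the even intervals, $\Delta X_2=0$.
- On the odd intervals, $(\Delta X_2)^-\le7\beta$, and $Z_1\in G$ forces $|Z_1-X_1|\ge c/n$. The contribution is at most $C\beta(nR)^p=C\beta^{1+1/p}$.
- The event $\{X_1\notin I,\ Z_1\in G\}$ has probability at most $Cn^{-1/2}+(n^{1/2}R)^p$, as one sees by distinguishing whether $X_1$ is within $n^{-1/2}$ of $I$. Since $\Delta X_2$ is bounded in $L^2$, its contribution tends to $0$ as $n\to\infty$, uniformly in $\lambda$.

For each fixed small $\beta$ and all sufficiently large $n$, we conclude that
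$$\bar S^{\mathcal C}(f,\mu^-,R)\le Cn\,\beta^{(1+1/p)/p'}=Cn\,\beta^{1-1/p^2}=C\beta/R.$$
As in Section 5.4, (3.2) implies $\mathbb D_p^{\mathcal C}(\mu^-,\mu^+)\ge cR$. Together with (5.8), this gives
$$\frac{\mathbb D_p^{\mathcal C}(\mu^-,\mu^+)}{\mathbb W_q(\mu^-,\mu^+)}\ge c\,\beta^{1/p^2-1/q}.$$
For $q<p^2$, the right side tends to infinity as $\beta\to0$. $\square$

## References

1. L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd ed., Birkhäuser, 2008.
2. D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22 (1968).
3. D. Bartl, M. Beiglböck and G. Pammer. The Wasserstein space of stochastic processes. arXiv:2104.14245.
4. D. Bartl, S. Drapeau, J. Obłój and J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proc. R. Soc. A* 477 (2021).
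5. D. Bartl and J. Wiesel. Sensitivity of multiperiod optimization problems with respect to the adapted Wasserstein distance. *SIAM J. Financial Math.* 14 (2023).
6. J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.* 84 (2000).
7. B. M. Bibby, I. M. Skovgaard and M. Sørensen. Diffusion-type models with given marginal distribution and autocorrelation function. *Bernoulli* 11 (2005).
8. E. A. Carlen and W. Gangbo. Constrained steepest descent in the 2-Wasserstein metric. *Ann. of Math.* 157 (2003).
9. L.-P. Chaintron and D. Lacker. Geodesic convexity and strengthened functional inequalities in submanifolds of Wasserstein space. arXiv:2508.13698.
10. L.-P. Chaintron and M. Picco. A Dacorogna–Moser construction of transport maps on $\mathbb R^d$ with application to geodesics on the space of couplings. arXiv:2607.23241.
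11. G. Conforti, D. Lacker and S. Pal. Projected Langevin dynamics and a gradient flow for entropic optimal transport. arXiv:2309.08598.
12. J. Jacod and A. N. Shiryaev. Local martingales and the fundamental asset pricing theorems in the discrete-time case. *Finance Stoch.* 2 (1998).
13. Y. Jiang and J. Obłój. Sensitivity of causal distributionally robust optimization. arXiv:2408.17109.
14. D. Nualart. *The Malliavin Calculus and Related Topics*. 2nd ed., Springer, 2006.
15. R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24 (2018).
16. N. Sauldubois. Model risk static-hedging: a constrained distributionally robust optimization approach. arXiv:2601.20139.
17. N. Sauldubois. Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems. arXiv:2609.25345.
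18. N. Sauldubois and N. Touzi. First-order martingale model risk and semi-static hedging. arXiv:2410.06906.
19. A. I. Shnirelman. Generalized fluid flows, their approximation and applications. *Geom. Funct. Anal.* 4 (1994).
20. M. Sion. On general minimax theorems. *Pacific J. Math.* 8 (1958).
21. V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36 (1965).
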